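# Low complexity variable metric methods with the rate of the best Householder preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we construct a minimization method which stores $O(r)$ vectors and converges at the accelerated rate of the best preconditioner of the form "diagonal plus rank $r$". This family contains every positive definite matrix diagonalized by $r/2$ Householder reflections. Let $f$ be strongly convex with condition number $M/\mu$, and let $\kappa_r$ be its condition number under the best such preconditioner. The method reaches relative accuracy $\varepsilon$ with $O\big(\sqrt{\kappa_r}\,(\log\frac1\varepsilon+n\log\frac{2M}{\mu})\big)$ evaluations of $f$ and $\nabla f$, at an amortized cost of $O(rn)$ operations each. It is deterministic, it needs no information on $f$, and the constants are absolute. The bound on the evaluations holds with any matrix algebra closed under transposition in place of the diagonal one. The main tool is a compression of the Hessian approximation which is self correcting with respect to all the preconditioners of the family at once.

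## 1 Introduction

When a function $f:\mathbb R^n\to\mathbb R$ is minimized by BFGS, the Hessian approximation $B_k$ takes $O(n^2)$ storage. The $\mathcal L$QN methods of [7] avoid this cost by updating, in place of $B_k$, its projection $\tilde B_k$ onto a matrix algebra $\mathcal L$. In [4] the algebra changes at each step. Cipolla, Di Fiore and Zellini [5] choose algebras diagonalized by two or three Householder reflections and obtain global convergence from the conditions
$$\operatorname{tr}\tilde B_k\le \operatorname{tr}B_k,\qquad \det\tilde B_k\ge\det B_k, \tag{1}$$
together with $\tilde B_ks_k=B_ks_k$, where $s_k$ is the step. Their motivation is that a compressed matrix keeps information from all past steps, which L-BFGS [14] discards. No rate reflecting this advantage is proved in [5], and Section 4 of that paper leaves open how $\tilde B_k$ should be chosen to obtain the best self correcting behavior.

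We give this question a precise form: *can a low complexity method converge as fast as if it had been given the best low complexity matrix in advance?* Let
$$\mathcal P_r:=\{P \text{ positive definite}:\ \operatorname{rank}(P-D)\le r \text{ for some positive definite } D\in\mathcal L\}. \tag{2}$$
For the diagonal algebra, $\mathcal P_8$ contains every matrix that the updates of Algorithms 3 and 5 of [5] can produce. The set $\mathcal P_{2\ell}$ contains every L-BFGS matrix with $\ell$ pairs and an arbitrary diagonal seed. Let $\kappa_r$ be the best condition number of $f$ in a norm defined by a matrix of $\mathcal P_r$ (see Section 2.3).

Our contribution has two parts. First, we construct a compression $B_k\mapsto\tilde B_k$ whose output lies in $\mathcal P_{O(r)}$ and which is self correcting for every $P\in\mathcal P_r$ simultaneously. In whatever order the curvature information arrives, $\tilde B_k$ can be found wrong by a factor $100$ with respect to $P$ at most $30\sum_i|\log\lambda_i(P^{-1}B_0)|$ times (Corollary 1). Second, we obtain a method which needs
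$$O\Big(\sqrt{\kappa_r}\,\Big(\log\frac1\varepsilon+n\log\frac{2M}{\mu}\Big)\Big) \tag{3}$$
evaluations on every $\mu$-strongly convex function with $M$-Lipschitz gradient (Theorem 3). The first term is the complexity of Nesterov's method [16] run with the best $P\in\mathcal P_r$. No factor depending on $r$ or $n$, not even a logarithm, is lost in it.

The closest results that we know concern diagonal preconditioners, that is, $\kappa_0$. Multidimensional backtracking [11] has leading term $\sqrt n\,\kappa_0\log\frac1\varepsilon$, and online scaling [9] attains $\kappa_0\log\frac1\varepsilon$ asymptotically. A combination of diagonal secant updates with restarted accelerated gradient descent, for a known optimal value, is reported in [21, Table 37]. Global bounds for BFGS, such as [17], concern a dense matrix. For a fixed matrix, preconditioners in a given convex cone are computed in [10], and splittings into "algebra plus low rank" are studied in [20, 22]. The family $\mathcal P_r$ is not convex, and for $r\ge1$ its convex hull is the whole positive definite cone. We know of no earlier limited memory method whose rate on nonquadratic functions is governed by $\kappa_r$, even for the diagonal algebra and $r=1$.

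Several ingredients are borrowed. Our rank one updates are Shor's space dilations [18]. The potential argument follows Byrd and Nocedal [2], with their function replaced by the S-divergence [19], whose scalar version is used for diagonal updates in [12]. Shrinking all the stored directions together is the idea of Frequent Directions [13], and the variants [8, 15] compensate for the shrinkage by a multiple of the identity. Running an accelerated method until it either succeeds or refutes an assumption is the strategy of [3]. The new element is the compression of Section 4, with its analysis in Theorem 2.

The method keeps the structure of [5]: a matrix is compressed and then updated by a Broyden formula. It does not impose the secant equation, and it uses accelerated cycles in place of a line search.

## 2 Notation and preliminaries

We write pd for real symmetric positive definite, $A\preceq B$ when $B-A$ is positive semidefinite, and $\|v\|_B^2:=v^TBv$. The symbol $\|\cdot\|$ denotes the Euclidean and the spectral norm. For symmetric $A$, the matrix $[A]_+$ is obtained by setting the negative eigenvalues to zero. Logarithms are natural, and $r\ge1$ from now on.

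### 2.1 Matrix algebras

Let $\mathcal L$ be an algebra of real $n\times n$ matrices which contains $I$ and is closed under transposition. The main example is $\operatorname{sd}U$, the set of matrices diagonalized by a fixed orthogonal $U$. Commutativity is not needed, so block diagonal and block circulant algebras are also allowed. Every function of a symmetric matrix of $\mathcal L$ is a polynomial in that matrix, and hence lies in $\mathcal L$. We denote by $\mathcal L_X$ the orthogonal projection of $X$ onto $\mathcal L$ in the Frobenius inner product.

**Lemma 1.** *Let $0\preceq X\preceq I$, let $P\in\mathcal P_r$ and let $E\in\mathcal L$ be pd.*

1. *$0\preceq\mathcal L_X\preceq I$ and $\operatorname{tr}\mathcal L_X=\operatorname{tr}X$.*
2. *$P^{-1}$, $P+E$ and $EPE$ belong to $\mathcal P_r$.*
3. *$|\operatorname{tr}((\mathcal L_X-X)(I+P)^{-1})|\le r$.*
4. *If $U$ is a product of $\ell$ Householder matrices, then $UEU^T\in\mathcal P_{2\ell}$.*

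*Proof.* 1. The projection commutes with transposition, and it preserves the trace because $I\in\mathcal L$. The spectral projector $\Pi$ on the negative eigenvalues of $\mathcal L_X$ lies in $\mathcal L$. Hence $\operatorname{tr}(\Pi\mathcal L_X)=\operatorname{tr}(\Pi X)\ge0$, which forces $\Pi=0$. The same argument applies to $I-X$.

2\. With $D$ as in (2), use $D^{-1}$, $D+E$ and $EDE$, and note that $P^{-1}-D^{-1}=P^{-1}(D-P)D^{-1}$.

3\. The matrix $\mathcal L_X-X$ is orthogonal to $(I+D)^{-1}\in\mathcal L$ and has norm at most $1$. The matrix $(I+P)^{-1}-(I+D)^{-1}$ has norm at most $1$ and rank at most $r$.

4\. We have $\operatorname{rank}(U-I)\le\ell$ and $UEU^T-E=(U-I)EU^T+E(U-I)^T$. ∎

### 2.2 Broyden Class-type corrections

For a pd matrix $B$ and nonzero vectors $y,s$, define the *upward* and *downward corrections*
$$B^{\uparrow}:=B+\frac{yy^T}{y^TB^{-1}y},\qquad B^{\downarrow}:=B-\frac12\frac{Bss^TB}{s^TBs}=\Big(B^{-1}+\frac{ss^T}{s^TBs}\Big)^{-1}. \tag{4}$$
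For every value of the Broyden parameter, these are the Broyden updates [1] of $B$ with the pairs $(B^{-1}y,2y)$ and $(s,Bs/2)$. We say that a correction is *justified* by a pd matrix $P$ if, respectively,
$$y^TB^{-1}y\ge100\,y^TP^{-1}y,\qquad s^TBs\ge100\,s^TPs. \tag{5}$$

We use two measures of the discrepancy between pd matrices:
$$\chi(B,E):=\sum_{i}|\log\lambda_i(E^{-1}B)|,$$
$$\Psi_P(B):=2\log\det(B+P)-\log\det B-\log\det P-n\log4 .$$

**Lemma 2.**

1. *$0\le\Psi_P(B)\le\chi(B,P)$.*
2. *If $B'-B$ is semidefinite, then $|\Psi_P(B')-\Psi_P(B)|$ and $|\chi(B',E)-\chi(B,E)|$ are at most $|\log\det B'-\log\det B|$.*
3. *A correction justified by $P$ decreases $\Psi_P$ by at least $\log2-\frac1{50}$.*

*Proof.* We have $\Psi_P(B)=\sum_i\psi(\log\lambda_i(P^{-1}B))$ with $\psi(t)=2\log\cosh(t/2)$. This function is even, nonnegative and 1-Lipschitz, and $\psi(0)=0$. This gives 1. Item 2 follows because a semidefinite perturbation moves all the ordered eigenvalues in the same direction.

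An upward correction increases $\log\det B$ by $\log 2$. If it is justified, it increases $\log\det(B+P)$ by
$$\log\Big(1+\frac{y^T(B+P)^{-1}y}{y^TB^{-1}y}\Big)\le\frac{y^TP^{-1}y}{y^TB^{-1}y}\le\frac1{100}.$$
The downward case follows from (4) and $\Psi_P(B)=\Psi_{P^{-1}}(B^{-1})$. ∎

### 2.3 Assumptions for the function $f$

For pd matrices $R\preceq P$, let $\mathcal F(R,P)$ be the set of differentiable functions such that
$$\tfrac12\|s\|_R^2\le f(x+s)-f(x)-\nabla f(x)^Ts\le\tfrac12\|s\|_P^2\quad\text{for all }x,s .$$

**Assumption 1.** $f\in\mathcal F(\mu I,MI)$ for some $0<\mu\le M$.

Second derivatives are not required. We denote by $f_*$ the minimum of $f$ and set
$$\kappa_r:=\inf\{\kappa:\ f\in\mathcal F(P/\kappa,P)\text{ for some }P\in\mathcal P_r\}\ \in[1,M/\mu].$$

**Remark 1.** Let $s\ne0$ and $y=\nabla f(x+s)-\nabla f(x)$. If $f\in\mathcal F(R,P)$, the cocoercivity of the gradient [16, Theorem 2.1.5] gives $y^TP^{-1}y\le y^Ts$. Moreover $y^Ts\ge s^TRs$. Under Assumption 1 it follows that $\mu\le\|y\|^2/y^Ts\le M$.

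## 3 A condition for self correction

Together with $B_k$ we keep a pd matrix $E_k\in\mathcal L$, and we store $B_k$ as $E_k$ plus a low rank term.

> **Algorithm 1** (compress and correct).
> **Data:** $B_0=E_0\in\mathcal L$ pd. For $k=0,1,\dots$
> 1. Replace $(B_k,E_k)$ by a pair $(\tilde B_k,E_{k+1})$ of pd matrices with $E_{k+1}\in\mathcal L$.
> 2. Receive a vector $y$ or $s$, and let $B_{k+1}$ be the corresponding correction (4) of $\tilde B_k$.

The vectors in Line 2 are arbitrary and may depend on $\tilde B_k$. Define
$$\Theta_P(B,E):=\Psi_P(B)+\tfrac78\,\chi(B,E)+\tfrac1{32}\operatorname{rank}(B-E).$$

**Theorem 1.** *Suppose that, for all $k$,*
$$\Theta_P(\tilde B_k,E_{k+1})\le\Theta_P(B_k,E_k). \tag{6}$$
*If the first $j$ corrections of Algorithm 1 are justified by $P$, then $j\le30\,\Psi_P(B_0)$.*

*Proof.* By Lemma 2, a justified correction changes $\Theta_P$ by at most
$$-\log2+\tfrac1{50}+\tfrac78\log2+\tfrac1{32}<-\tfrac1{30}.$$
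Moreover $\Theta_P\ge0$ and $\Theta_P(B_0,E_0)=\Psi_P(B_0)$. ∎

**Remark 2.** Since $P$ is unknown, we need (6) for all $P\in\mathcal P_r$. The analogous requirement for (1) allows no compression at all. Indeed, suppose that $\operatorname{tr}(P^{-1}\tilde B)\le\operatorname{tr}(P^{-1}B)$ for all $P\in\mathcal P_1$. Taking $P^{-1}=I+tuu^T$ and letting $t\to\infty$ gives $\tilde B\preceq B$. Then $\det\tilde B\ge\det B$ forces $\tilde B=B$.

## 4 How to ensure self correction by low complexity matrices

Set $m:=100r$. By Theorem 1 it is enough to solve the following problem.

**Problem 1.** *Given pd matrices $B$ and $E\in\mathcal L$, find pd matrices $\tilde B$ and $\tilde E\in\mathcal L$ such that $\operatorname{rank}(\tilde B-\tilde E)\le m$ and $\Theta_P(\tilde B,\tilde E)\le\Theta_P(B,E)$ for every $P\in\mathcal P_r$.*

We first separate the directions where $B$ exceeds $E$ from those where $E$ exceeds $B$. For positive semidefinite $S,T$ with $ST=0$, let
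$$\mathcal B(E,S,T):=(E^{-1}+T)^{-1}+S .$$
Every pd matrix $B$ has this form: with $C:=E^{-1/2}BE^{-1/2}$, take
$$S=E^{1/2}[C-I]_+E^{1/2},\qquad T=E^{-1/2}[C^{-1}-I]_+E^{-1/2}. \tag{7}$$
The constraint $ST=0$ does not involve $E$. This will let us move $E$ without increasing the rank.

**Lemma 3.** *Let $B=\mathcal B(E,S,T)$, $\hat S=E^{-1/2}SE^{-1/2}$ and $\hat T=E^{1/2}TE^{1/2}$.*

1. *The eigenvalues of $E^{-1}B$ different from $1$ are the numbers $1+\alpha$, with $\alpha$ a nonzero eigenvalue of $\hat S$, and $(1+\alpha)^{-1}$, with $\alpha$ a nonzero eigenvalue of $\hat T$. In particular $\operatorname{rank}(B-E)=\operatorname{rank}S+\operatorname{rank}T$.*
2. *With $F(E,S,T):=\log\det\big(I+(P^{-1}+T)(E+S)\big)$,*
$$\Psi_P(B)+\chi(B,E)=2F(E,S,T)-\log\det E+\log\det P-n\log4. \tag{8}$$

*Proof.* Apply the congruence $A\mapsto E^{-1/2}AE^{-1/2}$ to $B,E,S,P$, and the inverse congruence to $T$. The statements are unchanged, so we may assume $E=I$. Then $S$ and $T$ have orthogonal ranges and $B=(I+S)(I+T)^{-1}$, which gives 1. It follows that $\chi(B,I)-\log\det B=2\log\det(I+T)$. Since
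$$(B+P)(I+T)=I+S+P+PT=P\big(I+(P^{-1}+T)(I+S)\big),$$
we obtain (8). ∎

The compression is made of two operations on the pair $(B,E)$.

**Truncation.** Replace by $1$ every eigenvalue of $C$ lying in $[e^{-1/4},e^{1/4}]$. The matrix $E$ is unchanged.

**Transfer.** With $S,T$ from (7), set
$$S'=e^{-1/4}S,\qquad T'=e^{-1/4}T,$$
$$X=I-(I+E^{-1/2}S'E^{-1/2})^{-1},\qquad Y=I-(I+E^{1/2}T'E^{1/2})^{-1},$$
$$E'=E^{1/2}\exp\big(\tfrac18\mathcal L_{X-Y}\big)E^{1/2},\qquad B'=\mathcal B(E',S',T').$$

A transfer weakens all the stored directions and passes their projection to the algebra.

**Remark 3.** A truncation does not increase $\Theta_P$, for any pd $P$. To see this, replace the eigenvalues $\lambda\ne1$ one at a time. By Lemma 2, each replacement changes $\Theta_P$ by at most $|\log\lambda|-\frac78|\log\lambda|-\frac1{32}\le0$.

**Theorem 2.** *Let $\rho:=\operatorname{rank}(B-E)\ge100r$, and suppose that $E^{-1}B$ has no eigenvalue other than $1$ in $[e^{-1/4},e^{1/4}]$. Then the transfer satisfies:*

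1. *$E'\in\mathcal L$, $\operatorname{rank}(B'-E')=\rho$ and $e^{-1/4}B\preceq B'\preceq e^{1/4}B$;*
2. *$\chi(B',E')\le\chi(B,E)-\rho/48$;*
3. *$\Theta_P(B',E')\le\Theta_P(B,E)$ for every $P\in\mathcal P_r$.*

The idea of the proof is to measure by two numbers $a,b$ how far $S$ and $T$ disagree with $P$. Weakening $S$ and $T$ gains a multiple of $a+b$. Changing $E$ loses the same multiple of $a+b$, but gains an amount proportional to $\rho$, up to an error $O(r)$.

*Proof.* Clearly $E'\in\mathcal L$. The congruence used in Lemma 3 leaves $X,Y$ unchanged and preserves $\mathcal P_r$ by Lemma 1. So we assume $E=I$. Put
$$Z:=\mathcal L_X-\mathcal L_Y,\qquad N:=\operatorname{tr}X+\operatorname{tr}Y .$$
Since $0\preceq X,Y\preceq I$ and $XY=0$, we have
$$\|Z\|\le1,\qquad \operatorname{tr}Z^2\le\operatorname{tr}\big((X-Y)^2\big)\le N. \tag{9}$$
Thus $e^{-1/8}I\preceq E'\preceq e^{1/8}I$. Item 1 now follows from Lemma 3 and the definition of $\mathcal B$.

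*Step 1: the change of $\chi$.* Let $\alpha_1,\dots,\alpha_\rho$ be the nonzero eigenvalues of $S'$ and $T'$. The hypothesis gives $1+e^{1/4}\alpha_i>e^{1/4}$, so $\alpha_i>\frac15$ and
$$N=\sum_i\frac{\alpha_i}{1+\alpha_i}\ge\frac\rho6\ge16r. \tag{10}$$
By Lemma 3 and the bounds on $E'$,
$$\chi(B,E)=\sum_i\log(1+e^{1/4}\alpha_i),\qquad \chi(B',E')=\sum_i\log(1+e^{t_i}\alpha_i),\quad |t_i|\le\tfrac18 .$$
The derivative of $t\mapsto\log(1+e^t\alpha)$ is positive. It is at least $\frac{\alpha}{1+\alpha}$ for $t\ge0$ and at most $e^{1/4}\frac\alpha{1+\alpha}$ for $t\le\frac14$. Hence
$$\frac N8\le\chi(B,E)-\chi(B',E')\le\frac38e^{1/4}N\le\frac N2. \tag{11}$$
Together with (10), this proves item 2.

*Step 2: weakening $S$ and $T$.* Define
$$a:=\operatorname{tr}\big(S'(I+P+S')^{-1}\big),\qquad b:=\operatorname{tr}\big(T'(I+P^{-1}+T')^{-1}\big).$$
The function $F$ has the two expressions
$$\begin{aligned}F(E,S,T)&=\log\det(P^{-1}+T)+\log\det\big((P^{-1}+T)^{-1}+E+S\big)\\&=\log\det(E+S)+\log\det\big((E+S)^{-1}+P^{-1}+T\big).\end{aligned} \tag{12}$$
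Let $S_t=e^tS'$ and $T_t=e^tT'$ for $0\le t\le\frac14$. We differentiate the first expression with respect to $S$ and the second with respect to $T$. Since $(P^{-1}+T_t)^{-1}\preceq P$ and $(I+S_t)^{-1}\preceq I$,
$$\frac{d}{dt}F(I,S_t,T_t)\ge\operatorname{tr}\big(S_t(I+P+S_t)^{-1}\big)+\operatorname{tr}\big(T_t(I+P^{-1}+T_t)^{-1}\big)\ge a+b .$$
The last inequality holds because, for pd $A$, the quantity $\operatorname{tr}(S_t(A+S_t)^{-1})=n-\operatorname{tr}(A(A+S_t)^{-1})$ is nondecreasing in $t$, and likewise for $T_t$. Therefore
$$2F(I,S',T')-2F(I,S,T)\le-\tfrac12(a+b). \tag{13}$$

*Step 3: changing $E$.* Let $K:=\big(I+S'+(P^{-1}+T')^{-1}\big)^{-1}$, so that $0\preceq K\preceq I$. By (12) and the concavity of $\log\det$,
$$F(E',S',T')-F(I,S',T')\le\operatorname{tr}\big(K(E'-I)\big).$$
By (9) we have $E'-I\preceq Z/8+Z^2/64$, and $\log\det E'=\frac18\operatorname{tr}Z$. Hence
$$2F(E',S',T')-\log\det E'-2F(I,S',T')\le\tfrac18\operatorname{tr}\big(Z(2K-I)\big)+\tfrac1{32}N. \tag{14}$$
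Since the projection preserves traces,
$$\operatorname{tr}\big(Z(2K-I)\big)=2\operatorname{tr}(\mathcal L_XK)+2\operatorname{tr}\big(\mathcal L_Y(I-K)\big)-N. \tag{15}$$

We compare $K$ with $K_0:=(I+P)^{-1}$, for which $I-K_0=(I+P^{-1})^{-1}$. Omitting $T'$ or $S'$ in the definition of $K$ gives $K_0-R_1\preceq K\preceq K_0+R_2$, where
$$R_1:=(I+P)^{-1}-(I+P+S')^{-1},\qquad R_2:=(I+P^{-1})^{-1}-(I+P^{-1}+T')^{-1}.$$
Both matrices are positive semidefinite, and
$$\operatorname{tr}R_1\le\operatorname{tr}\big((I+P)R_1\big)=a,\qquad\operatorname{tr}R_2\le\operatorname{tr}\big((I+P^{-1})R_2\big)=b .$$
Write $S'=VV^T$, so that $X=V(I+V^TV)^{-1}V^T$. From $K_0\preceq I$ and the Sherman–Morrison–Woodbury formula,
$$\operatorname{tr}(XK_0)\le\operatorname{tr}\big((I+V^TK_0V)^{-1}V^TK_0V\big)=\operatorname{tr}\big(V^T(K_0^{-1}+VV^T)^{-1}V\big)=a .$$
In the same way $\operatorname{tr}(Y(I-K_0))\le b$. We now apply items 1 and 3 of Lemma 1, the latter to both $P$ and $P^{-1}$:
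$$\operatorname{tr}(\mathcal L_XK)\le\operatorname{tr}(\mathcal L_XK_0)+b\le a+r+b,$$
$$\operatorname{tr}\big(\mathcal L_Y(I-K)\big)\le\operatorname{tr}\big(\mathcal L_Y(I-K_0)\big)+a\le b+r+a .$$
By (15), the right-hand side of (14) is at most $\frac12(a+b+r)-\frac3{32}N$.

*Step 4: conclusion.* When we add (13), the terms in $a+b$ cancel. By (8), the transfer changes $\Psi_P+\chi$ by at most $\frac r2-\frac3{32}N$. The rank is unchanged, so (11) and (10) give
$$\Theta_P(B',E')-\Theta_P(B,E)\le\frac r2-\frac{3N}{32}+\frac18\cdot\frac N2=\frac r2-\frac N{32}\le0 .\qquad∎$$

### 4.1 A self correcting scheme

> **Algorithm 2** (compression).
> 1. Apply a truncation.
> 2. If $\operatorname{rank}(B-E)\le m$, return $(B,E)$.
> 3. Apply a transfer and go to Line 1.

Algorithm 2 terminates because each transfer lowers $\chi\ge0$ by at least $m/48$. By Remark 3 and Theorem 2, it solves Problem 1. From now on, Line 1 of Algorithm 1 calls Algorithm 2 when $k$ is a positive multiple of $m$, and leaves the pair unchanged otherwise.

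**Corollary 1.** *For every sequence of corrections the following hold.*

1. *$\operatorname{rank}(B_k-E_k)\le2m$, and at most $34k/m$ transfers are performed up to the computation of $\tilde B_k$.*
2. *There are $c_i\ge1$ such that $\tilde B_{i-1}/c_i\preceq\tilde B_i\preceq c_i\tilde B_{i-1}$ and $c_1\cdots c_k\le e^k$ for all $k$.*
3. *If the first $j$ corrections are justified by some $P\in\mathcal P_r$, then $j\le30\,\Psi_P(B_0)\le30\,\chi(B_0,P)$.*

*Proof.* A correction raises the rank by at most $1$ and $\chi$ by at most $\log2$. A truncation raises neither. Since $\chi(B_0,E_0)=0$ and $48\log2<34$, item 1 follows. Consequently there are at most $35k/m$ truncations. In the order $\preceq$, a correction changes $B$ by a factor at most $2$, and a transfer or truncation by a factor at most $e^{1/4}$. Item 2 follows from $\log2+\frac{69}{4m}<1$. Item 3 is Theorem 1 together with Lemma 2. ∎

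### 4.2 Complexity

We work in exact arithmetic and count a symmetric eigenproblem of order $m$ as $O(m^3)$ operations. Let $\mathcal L$ be the diagonal algebra. We store $E$, and we store $B-E$ and $B^{-1}-E^{-1}$ as sums of at most $2m$ rank one terms. A product by $B$ or $B^{-1}$, and hence a correction, costs $O(mn)$.

A thin QR factorization gives the nonzero eigenvalues of $C-I$ and their eigenvectors in $O(m^2n)$ operations. This also bounds the cost of a truncation or a transfer. By Corollary 1, the scheme uses $O(rn)$ storage and $O(rn)$ amortized operations per correction. Note that $C$ is diagonalized by a product of at most $2m$ Householder matrices, so the approximations are those of [5] up to an adaptive scaling and a larger number of reflections.

**Remark 4.** No self correcting scheme can use essentially less storage. Let $r<n$ and consider $P_W=I+t\,[I\ W]^T[I\ W]\in\mathcal P_r$, with $W\in\mathbb R^{r\times(n-r)}$ and $\|W\|\le1$. If justified corrections are supplied for as long as they exist, the scheme ends with $P_W/100\preceq\tilde B\preceq100P_W$. If $W$ and $W'$ lead to the same $\tilde B$, testing $P_{W'}\preceq10^4P_W$ on the vectors $(-Wu,u)$ gives $t\|W-W'\|^2\le2\cdot10^4$. Comparing volumes, at least $(t/(2\cdot10^4))^{r(n-r)/2}$ different final matrices occur. For large $t$, distinguishing them takes $\Omega(r(n-r))$ words of $\log t$ bits.

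## 5 A method with the rate of the best preconditioner

### 5.1 The proposed method

A *cycle* applies Nesterov's method, in the norm of $\tilde B_k$, to a regularization of $f$ around the current point $z$. It ends either by moving $z$ or by requesting a correction. A *phase* is a sequence of cycles with the same regularization parameter $\sigma$. When a phase requests more corrections than Corollary 1 allows, $\sigma$ is reduced.

> **Algorithm 3.**
> **Data:** $x_0$, $\mathcal L$, $r$. Compute $\gamma=\|y\|^2/y^Ts$ for one arbitrary pair as in Remark 1. Set $z=x_0$, $\sigma=1$ and $\hat\mu=\hat M=\gamma$.
>
> 1. *(New phase.)* Start Algorithm 1 with $B_0=\gamma I$ and $k=0$.
> 2. *(New cycle.)* Set $B=\tilde B_k$, $\ h(\cdot)=f(\cdot)+\frac\sigma2\|\cdot-z\|_B^2$, $\ \Lambda=400+\sigma$, $\ q=\sqrt{\sigma/\Lambda}$ and $x=v=z$.
> 3. Repeat $\lceil5/q\rceil$ times:
>    - Set $w=\frac{x+qv}{1+q}$, $\ s=-\frac1\Lambda B^{-1}\nabla h(w)$ and $y=\nabla f(w+s)-\nabla f(w)$.
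>    - If $y^Ts>200\,s^TBs$, set $\hat M=\max\{\hat M,\|y\|^2/y^Ts\}$, request the upward correction with $y$, and go to Line 5.
>    - Set $x=w+s$ and $v=(1-q)v+qw+s/q$.
> 4. Set $s=x-z$ and $\Delta=h(z)-h(x)$. If $4\sigma s^TBs\le\Delta$, *accept*: set $z=x$ and go to Line 2. Otherwise set $\hat\mu=\min\{\hat\mu,3\Delta/\|s\|^2\}$ and request the downward correction with $s$.
> 5. If $k+1>30\,n\log(2\hat M/\hat\mu)$, set $\sigma=\sigma/4$ and go to Line 1. Otherwise perform the requested correction, set $k=k+1$ and go to Line 2.

### 5.2 Convergence rate

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $f$ satisfy Assumption 1, let $\mathcal L$ be any algebra as in Section 2.1, and let $r\ge1$ and $0<\varepsilon<1$. For every $x_0$, the values $f(z)$ in Algorithm 3 are nonincreasing, and*
$$f(z)-f_*\le\varepsilon\,(f(x_0)-f_*)$$
*holds after at most $c\sqrt{\kappa_r}\,\big(\log\frac1\varepsilon+n\log\frac{2M}\mu\big)$ evaluations of $f$ and $\nabla f$.*

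We measure progress by a quantity which changes little when the metric changes. For pd $A$ let
$$\Gamma_A(z):=\max_u\Big(f(z)-f(z+u)-\tfrac12\|u\|_A^2\Big).$$

**Lemma 4.** *Let $f\in\mathcal F(R,P)$.*

1. *$0\le\Gamma_A(z)\le f(z)-f_*\le2\,\Gamma_{R/2}(z)$.*
2. *If $A\preceq\tau A'$ with $\tau\ge1$, then $\Gamma_{A'}(z)\le\tau\,\Gamma_A(z)$.*

*Proof.* The first two inequalities in 1 are clear. For the third, let $z+u$ be the minimizer of $f$ and use $\frac12\|u\|_R^2\le f(z)-f_*$. For 2, convexity gives, for every $u$,
$$f(z)-f(z+u/\tau)-\tfrac12\|u/\tau\|_A^2\ge\tfrac1\tau\Big(f(z)-f(z+u)-\tfrac12\|u\|_{A'}^2\Big).\qquad∎$$

**Lemma 5.** *Suppose that a cycle reaches Line 4, and let $f\in\mathcal F(R,P)$. Then $s^TRs\le3\Delta$. If the cycle is accepted, then $f(x)\le f(z)$ and $\Gamma_{\sigma B}(x)\le e^{-1}\Gamma_{\sigma B}(z)$.*

*Proof.* Let $p$ minimize $h$, and let $\Gamma:=\Gamma_{\sigma B}(z)=h(z)-h(p)$. Lemma 6 in the Appendix gives $h(x)-h(p)\le\Gamma/64$. Hence $\frac{63}{64}\Gamma\le\Delta\le\Gamma$ and $f(x)\le h(x)\le h(z)=f(z)$.

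Since $h(u)-h(p)\ge\frac12\|u-p\|_R^2$ for all $u$, we have $\|s\|_R\le\|z-p\|_R+\|x-p\|_R\le\frac98\sqrt{2\Gamma}$. Thus $s^TRs\le\frac{81}{32}\cdot\frac{64}{63}\Delta\le3\Delta$.

In the definition of $\Gamma_{\sigma B}(x)$, bound $f(x+u)$ from below by the tangent plane at $p$. Since $\nabla f(p)=\sigma B(z-p)$, we obtain
$$\begin{aligned}\Gamma_{\sigma B}(x)&\le f(x)-f(p)-\nabla f(p)^T(x-p)+\tfrac\sigma2\|z-p\|_B^2\\&=h(x)-h(p)-\tfrac\sigma2\|x-p\|_B^2+\tfrac\sigma2\|z-p\|_B^2\\&\le h(x)-h(p)+\tfrac\sigma2\|x-p\|_B^2+\sigma\|s\|_B^2\ \le\ \tfrac1{32}\Gamma+\sigma\|s\|_B^2 .\end{aligned}$$
The last step uses $\frac\sigma2\|x-p\|_B^2\le h(x)-h(p)$. In an accepted cycle $\sigma\|s\|_B^2\le\Gamma/4$, and $\frac9{32}<e^{-1}$. ∎

*Proof of Theorem 3.* Monotonicity follows from Lemma 5. Fix $\kappa\le2\kappa_r$ and $P\in\mathcal P_r$ with $f\in\mathcal F(P/\kappa,P)$. By Remark 1, and by Lemma 5 with $R=\mu I$, we always have $\mu\le\hat\mu\le\gamma\le\hat M\le M$.

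*Step 1: a phase with $\sigma\le1/(2400\kappa)$ never ends.* Consider a visit to Line 5 in such a phase. With the current values of $\hat\mu$ and $\hat M$, define
$$\hat P:=(P^{-1}+\hat M^{-1}I)^{-1}+\hat\mu I .$$
By Lemma 1, $\hat P\in\mathcal P_r$. Its eigenvalues lie in $[\hat\mu,2\hat M]$, so $\chi(\gamma I,\hat P)\le n\log(2\hat M/\hat\mu)$.

We claim that all the $k+1$ corrections requested so far in the phase are justified by $\hat P$. Recall that $\hat M$ never decreases and $\hat\mu$ never increases. For an upward request, the Cauchy–Schwarz inequality and Remark 1 give
$$y^TB^{-1}y\ge\frac{(y^Ts)^2}{s^TBs}>200\,y^Ts\ge100\Big(y^TP^{-1}y+\frac{\|y\|^2}{\hat M}\Big)\ge100\,y^T\hat P^{-1}y .$$
For a downward request, Lemma 5 with $R=P/\kappa$ gives
$$s^T\hat Ps\le s^TPs+\hat\mu\|s\|^2\le6\kappa\Delta<24\kappa\sigma\,s^TBs\le\tfrac1{100}\,s^TBs .$$
This proves the claim. By Corollary 1, $k+1\le30\,n\log(2\hat M/\hat\mu)$, so the phase continues. Hence $\sigma>1/(9600\kappa)$ throughout the run.

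*Step 2: the number of cycles in a phase.* By Line 5, a phase performs at most $J:=30\,n\log(2M/\mu)$ corrections. So at most $J+1$ of its cycles are not accepted.

At the start of the phase, $\Gamma_{\sigma B}(z)\le f(x_0)-f_*$. Each accepted cycle divides this quantity by at least $e$. By Corollary 1 and Lemma 4, all the changes of $B$ in the phase together multiply it by at most $e^J$. Moreover $\sigma B\preceq e^JMI$. After $j$ accepted cycles in the phase, Lemma 4 therefore gives
$$f(z)-f_*\le2\,\Gamma_{\mu I/2}(z)\le\frac{4M}{\mu}e^J\,\Gamma_{\sigma B}(z)\le\frac{4M}\mu e^{2J-j}\,(f(x_0)-f_*).$$
Thus, until the required accuracy is reached, each phase contains $O(\log\frac1\varepsilon+J)$ cycles.

*Step 3: the total cost.* A cycle uses $O(\sigma^{-1/2})$ evaluations. The numbers $\sigma^{-1/2}$ double from one phase to the next and stay below $\sqrt{9600\kappa}$. Their sum is therefore $O(\sqrt{\kappa_r})$. ∎

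### 5.3 Complexity

The state of Algorithm 3 consists of one element of $\mathcal L$ and $O(r)$ vectors. For the diagonal algebra, Section 4.2 gives $O(rn)$ amortized operations per evaluation. The case $\mathcal L=\operatorname{sd}U$ reduces to the diagonal one by a change of variables, which adds one product by $U$ and one by $U^T$ per evaluation. Item 4 of Lemma 1 now gives the following consequence.

**Corollary 2.** *Take the diagonal algebra and $r=2\ell$. Then Algorithm 3 uses $O(\ell n)$ storage and $O(\ell n)$ amortized operations per evaluation. Suppose that $f\in\mathcal F(P/\kappa,P)$ for some pd matrix $P$ diagonalized by a product of $\ell$ Householder matrices. Then (3) holds with $\kappa$ in place of $\kappa_r$, although the reflections, the eigenvalues of $P$ and $\kappa$ are all unknown.*

**Remark 5.** The gain cannot be obtained from the algebra alone or from the low rank term alone. Let $n$ be even and $t\ge1$. Let $D$ be diagonal, with half of its entries equal to $1$ and half equal to $t$. Set $u=D^{1/2}(1,\dots,1)^T$ and $P=D+t\,uu^T$, and let $f\in\mathcal F(P/2,P)$. This models a badly scaled separable function with a penalty on one linear constraint. Here $\kappa_1\le2$, and (3) becomes $O(\log\frac1\varepsilon+n\log(nt))$.

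Suppose that also $f\in\mathcal F(P'/\kappa',P')$. Then $P/2\preceq P'\preceq\kappa'P$, and $\kappa'\ge t/2$ in both of the following cases.

- $P'$ is diagonal. The vectors $D^{-1/2}(e_1\pm e_2)$, where $e_i$ are the coordinate vectors, have the same $P'$-norm. Their squared $P$-norms are $2+4t$ and $2$.
- $P'$ is a multiple of $I$ plus a term of rank at most $n/2-2$. Each eigenspace of $D$ contains a unit vector which is orthogonal to $u$ and annihilated by that term. The two vectors have the same $P'$-norm, and their squared $P$-norms are $1$ and $t$.

## 6 Conclusions and future works

A Hessian approximation can be compressed repeatedly, without knowledge of the target, and still correct itself toward every preconditioner of the form "algebra plus rank $r$". As a consequence, storing a constant multiple of the data needed to describe the best such preconditioner is enough to attain its accelerated rate on every smooth strongly convex function.

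The result concerns worst case complexity in exact arithmetic. The constants are large and have not been optimized, and we make no claim about numerical performance. The term $\sqrt{\kappa_r}\,n\log(2M/\mu)$ in (3) is paid once, but it dominates at moderate accuracy. We do not know whether it can be reduced with the same storage. It would also be useful to know whether a method with a Wolfe line search and an exact secant equation can attain a rate governed by $\kappa_r$.

## Appendix: the accelerated cycle

The following is Nesterov's estimate [16, Section 2.2]. We include the proof to show that it uses smoothness only through the test in Line 3.

**Lemma 6.** *If a cycle of Algorithm 3 reaches Line 4 and $p$ minimizes $h$, then $h(x)-h(p)\le(h(z)-h(p))/64$.*

*Proof.* After a linear change of variables we may assume $B=I$. Consider one pass of Line 3, which maps $(x,v)$ to $(x^+,v^+)$, and put $g=\nabla h(w)$. By convexity and the test,
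$$f(w+s)\le f(w)+\nabla f(w+s)^Ts\le f(w)+\nabla f(w)^Ts+200\|s\|^2 .$$
Hence $h(x^+)\le h(w)-\|g\|^2/(2\Lambda)$. Moreover $v^+=(1-q)v+qw-\frac q\sigma g$ and $q(v-w)=w-x$. By the convexity of the squared norm,
$$\tfrac\sigma2\|v^+-p\|^2\le(1-q)\tfrac\sigma2\|v-p\|^2+q\tfrac\sigma2\|w-p\|^2+(1-q)g^T(x-w)+q\,g^T(p-w)+\frac{\|g\|^2}{2\Lambda}.$$
Since $h$ is $\sigma$-strongly convex,
$$h(w)+g^T(x-w)\le h(x),\qquad h(w)+g^T(p-w)+\tfrac\sigma2\|w-p\|^2\le h(p).$$
Combining these inequalities, each pass multiplies $h(x)-h(p)+\frac\sigma2\|v-p\|^2$ by at most $1-q$. The initial value of this quantity is at most $2(h(z)-h(p))$, and $2e^{-5}<\frac1{64}$. ∎
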